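# On Accelerated Half-Quadratic Sampling for Analytic Convex Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper shows that a half-quadratic (HQ) algorithm can sample a posterior density $e^{-J}$ at nearly the cost at which accelerated methods minimize $J$. The criterion is assumed strongly convex, with condition number $\kappa$ relative to the Geman and Yang (GY) matrix. Its potentials must have bounded curvature and satisfy an analytic self-concordance condition. This covers the logistic and hyperbolic functions, but not the Huber function. From a deterministic starting point, total variation accuracy $\varepsilon$ is reached in $\sqrt\kappa$ iterations, up to logarithms and a constant that depends on the potentials. The dimensions and $1/\varepsilon$ enter only through the logarithms. Each iteration solves a linear system with a fixed matrix and evaluates scalar quantile functions, assumed exact. A variant uses only matrix-vector products, with the Euclidean condition number in place of $\kappa$.**

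***Index Terms*—Convergence analysis, half-quadratic (HQ) iterations, image restoration, logistic regression, over-relaxation, posterior sampling.**

## I. Introduction

In Bayesian image restoration and regression, the information about the unknown vector $x\in\mathbb R^N$ is often described by a density

$$p(x)\propto e^{-J(x)},\qquad J(x)=Q(x)+\sum_{i=1}^I\phi_i(\delta_i),\qquad \delta=V^\top x-w. \tag{1}$$

Here $Q$ is a convex quadratic function with Hessian $2\mathbf Q$, $V$ is an $N\times I$ matrix, and the potentials $\phi_i$ are convex. Point estimates come from minimizing $J$, whereas error bars require samples from $p$.

The HQ constructions of Geman and Reynolds [1] and of Geman and Yang [2] were devised for stochastic relaxation, and later became minimization tools. Allain, Idier, and Goussard [3] compared the resulting algorithms. They found the GY form attractive because its matrix

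$$B^a=2\mathbf Q+VV^\top/a \tag{2}$$

does not change between iterations. Its rate is governed by the conditioning of $\nabla^2J$ relative to $B^a$. They set aside over-relaxation of the dual variables, for which no convergence proof was available.

If this condition number is $\kappa$, accelerated minimization takes $O(\sqrt\kappa\log(1/\varepsilon))$ iterations in any dimension [4]. We ask whether a sample from $p$ can be obtained at a similar cost. Three lines of work give partial answers.

- For general smooth, strongly log-concave targets, $\widetilde O(\sqrt\kappa\,N^{1/4})$ gradient queries suffice from a warm start [5]; see also [6], [7]. For logistic regression, polylogarithmic dependence on the dimension is obtained in [8], under an incoherence assumption on the design and without acceleration.
- Exact HQ Gibbs samplers rely on writing $e^{-\phi_i}$ as a Gaussian mixture. For the probit model, the mixing time is at most linear in $\kappa$, up to a logarithm [9]. The bounds of [10] for the logistic model are not accelerated either. Split Gibbs sampling [11] handles general potentials, but its bias forces a polynomially small scale parameter.
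- Stochastic over-relaxation goes back to Adler [12], with non-Gaussian versions in [13], [14]. Square-root gains are well understood for Gaussian targets [15]. A different accelerated Gibbs sampler, for conditionally conjugate models, is developed in [16].

Our main result, Theorem 1, gives the square-root dependence on $\kappa$ together with polylogarithmic dependence on $N$, $I$, and $1/\varepsilon$. It holds for strongly convex criteria whose potentials satisfy condition (3) below, with exact scalar computations. It needs no warm start and no incoherence of $V$. We know of no published bound of this kind for logistic regression or for the hyperbolic potential used in [3].

The proof has two parts. First, a correction of the GY dual potential makes the marginal of the augmented model exponentially close to $p$ while preserving convexity. It uses a truncated form of the classical complex inversion of the Gaussian convolution [17]. Second, over-relaxing both blocks of variables makes the relative entropy decay at the accelerated rate. The idea of correcting the entropy by the variation of a squared Wasserstein distance is due to Lu [18], who applied it to the kinetic Langevin diffusion. Here it is carried out for a discrete chain, with no discretization error.

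Section II defines the algorithm. Section III states the convergence results, and Section IV discusses cost and examples. Section V concludes. The proofs are in the Appendix.

## II. Studied Algorithm

### A. Potentials of Interest

We assume that there are constants $L,R>0$ such that each $\phi=\phi_i$ is convex, extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le R$, and satisfies

$$|\phi''(z)|\le2\phi''(u)\le 2L\qquad\text{for } u\in\mathbb R,\ z\in\mathbb C,\ |z-u|\le R. \tag{3}$$

This is an analytic form of generalized self-concordance. It allows $\phi''$ to vanish at infinity, as edge preservation requires.

### B. A Corrected GY Construction

The GY augmented criterion has the form

$$J^*(x,\ell)=Q(x)+\sum_{i=1}^I\Big(\frac{(\delta_i-\ell_i)^2}{2a}+\zeta_i(\ell_i)\Big). \tag{4}$$

Let $\pi\propto e^{-J^*}$, with marginals $\pi^x$ and $\pi^\ell$. Let $g_t$ be the centered Gaussian density of variance $t$. Then $\pi^x=p$ if $e^{-\zeta_i}*g_a=e^{-\phi_i}$ for all $i$. This identity cannot hold for the logistic and hyperbolic potentials, because its left side is an entire function. We therefore solve it approximately.

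For $aL<1$ and $\ell\in\mathbb R$, let $u$ be the unique real solution of $u-a\phi'(u)=\ell$, and put

$$\zeta(\ell)=\phi(u)-\frac a2\phi'(u)^2-\log\Theta_a(u), \tag{5}$$

$$\Theta_a(u)=\int_{-R/2}^{R/2}e^{-\phi(u+\mathrm iy)+\phi(u)+\mathrm iy\phi'(u)}\,g_a(y)\,dy. \tag{6}$$

The first two terms of (5) form the usual GY dual potential $\sup_v\{\phi(v)-(v-\ell)^2/2a\}$. The last term is the correction. The integral (6) is real by symmetry.

### C. Relaxed Primal-Dual Sampler

Assume that $B^a$ is invertible. Under $\pi$, the law of $x$ given $\ell$ is Gaussian, with mean $\widehat x(\ell)=\arg\min_xJ^*(x,\ell)$ and covariance $(B^a)^{-1}$. Given $x$, the $\ell_i$ are independent.

Let $\Phi$ be the standard normal distribution function. Let $F_i(\delta_i,\eta)$ be the quantile of order $\Phi(\eta)$ of the conditional law of $\ell_i$. For $\theta\in[1,2)$, one iteration consists of two steps.

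1) *Primal step:* draw $Z\sim\mathcal N(0,(B^a)^{-1})$ and set

$$x\leftarrow(1-\theta)x+\theta\,\widehat x(\ell)+\sqrt{\theta(2-\theta)}\,Z. \tag{7}$$

2) *Dual step:* with the new $\delta$, solve $\ell_i=F_i(\delta_i,\eta_i)$ for $\eta_i$, draw independent $Z_i'\sim\mathcal N(0,1)$, and set

$$\ell_i\leftarrow F_i\big(\delta_i,\ (1-\theta)\eta_i+\sqrt{\theta(2-\theta)}\,Z_i'\big). \tag{8}$$

Step (7) is Adler's update [12]. Step (8) is the same update in quantile coordinates, in the spirit of [13], [14]. Both preserve $\pi$, and $\theta=1$ gives the Gibbs sampler.

To *start from a point* $x_0$, we draw $\ell^{(0)}\sim\pi(\cdot\mid x_0)$ and then $x^{(0)}\sim\pi(\cdot\mid\ell^{(0)})$.

## III. New Convergence Results

We write $\mathrm{KL}$ for relative entropy, $W$ for the quadratic Wasserstein distance, and $|x|_B^2=x^\top Bx$.

### A. Accuracy of the Construction

*Proposition 1:* Let $\phi$ satisfy (3), and let $a\le\min\{1/(16L),R^2/64\}$. Then (5) defines a finite convex function $\zeta$, and

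$$\sup_{u\in\mathbb R}\big|\phi(u)+\log(e^{-\zeta}*g_a)(u)\big|\le e^{-R^2/(10a)}. \tag{9}$$

*Proof:* See Appendix A. ∎

The total error over $I$ potentials is therefore small as soon as $1/a$ is logarithmically large.

### B. Entropy Decay

The next result needs no smoothness. The functions $\zeta_i$ may even be infinite outside an interval.

*Proposition 2:* In (4), let the $\zeta_i$ be convex, $B^a$ invertible, and $e^{-J^*}$ normalizable. Suppose that, for some $\lambda>0$ and all probability laws $\nu$,

$$W^2(\nu,\pi^\ell)\le\frac{2a}{\lambda}\,\mathrm{KL}(\nu\|\pi^\ell). \tag{10}$$

Let $\mathcal H_k$ be the entropy, relative to $\pi$, of the joint law after $k$ iterations of (7)–(8), with $\mathcal H_0<\infty$. Then

$$\mathcal H_k\le e^{1-k/(3\tau)}\,\mathcal H_0,\qquad \tau=\frac{1100}{2-\theta}+\frac{400\,(2-\theta)}{\lambda}. \tag{11}$$

In particular, $\tau=1500/\sqrt\lambda$ if $\lambda\le1$ and $\theta=2-\sqrt\lambda$.

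*Proof:* See Appendices B–F. ∎

It matters that (11) holds for the entropy. From a deterministic start, $\mathcal H_0$ is polynomial in the problem parameters, whereas the chi-square divergence is typically exponential in $N$.

### C. Main Result

*Theorem 1:* Let all the potentials in (1) satisfy (3). Suppose that $\widehat B=2\mathbf Q+LVV^\top$ is invertible and that

$$\nabla^2J(x)\succeq\widehat B/\kappa\qquad\text{for all }x. \tag{12}$$

Let $x^\star$ minimize $J$. For $\varepsilon\in(0,1)$, put

$$\chi=16+\frac{64}{LR^2}\log\frac{4I}{\varepsilon},\qquad a=\frac1{\chi L},\qquad\theta=2-\frac1{2\sqrt{\chi\kappa}}. \tag{13}$$

Run (7)–(8) with the dual potentials (5), starting from any point $x_0$. Then the law of $x^{(k)}$ is within total variation distance $\varepsilon$ of $p$ whenever

$$k\ge C\sqrt{\chi\kappa}\,\log\frac{\chi\big(\kappa N+|x_0-x^\star|^2_{\widehat B}\big)}{\varepsilon}, \tag{14}$$

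where $C$ is a universal constant.

*Proof:* See Appendix G. ∎

The best value of $1/\kappa$ in (12) is the eigenvalue $m^{1/L}_{\rm GY}$ of [3], minimized over $x$ instead of evaluated at $x^\star$.

## IV. Convergence Speed and Computation Burden

### A. Cost of an Iteration

Once $B^a$ is factorized, an iteration requires two triangular solves, one product by each of $V$ and $V^\top$, and $I$ scalar updates (8). The functions $F_i$ are defined by scalar integrals and do not involve $\mathbf Q$ or $V$. We treat them as exact. If each scalar draw instead has total variation error at most $\varepsilon/((k+1)I)$, the final error grows by at most $\varepsilon$.

The factorization can be avoided at the price of using the Euclidean condition number.

*Corollary 1:* Assume (3), $\nabla^2J\succeq\mu\,\mathrm{Id}$ with $\mu>0$, and $\widehat B\preceq\kappa_1\mu\,\mathrm{Id}$. Let $D\ge N+\mu|x_0-x^\star|^2$, and let $\chi$ be as in (13). A sample within total variation distance $2\varepsilon$ of $p$ can be produced with

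$$O\big(\sqrt{\chi\kappa_1}\,\log^2(\chi\kappa_1D/\varepsilon)\big)$$

products by $\mathbf Q$, $V$, and $V^\top$, and at most as many dual steps.

*Proof:* See Appendix H. ∎

Sampling a Gaussian law to small constant accuracy already requires $\min\{\sqrt{\kappa_1},N\}$ matrix-vector products in the worst case, up to logarithmic factors [19]. The exponent of $\kappa_1$ is therefore optimal among bounds that are polylogarithmic in $N$.

### B. Examples

*1) Logistic Regression:* Let $V^\top$ be the design matrix, $\phi_i(u)=\log(1+e^u)-y_iu$, and let the prior be Gaussian with covariance $\Sigma$. For $|\operatorname{Im}z|\le\pi/2$, we have $|(\log\phi'')'(z)|=|\tanh(z/2)|\le1$. Hence (3) holds with $L=1/4$ and $R=\log2$, and (12) holds with

$$\kappa=1+\lambda_{\max}(V^\top\Sigma V)/4.$$

For every design and every response, $\sqrt\kappa$ iterations suffice, up to the power $3/2$ of a logarithm. For an isotropic prior, $\sqrt\kappa$ products with the design matrix suffice, up to the power $5/2$ of a logarithm.

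*2) Edge-Preserving Restoration:* Let $\phi(u)=\alpha\sqrt{s^2+u^2}$. For $|\operatorname{Im}z|\le s/6$,

$$|(\log\phi'')'(z)|=\frac32\Big|\frac1{z+\mathrm is}+\frac1{z-\mathrm is}\Big|\le\frac{3.6}{s}.$$

Hence (3) holds with $L=\alpha/s$ and $R=s/6$. If $\mathbf Q\succ0$, one may take $\kappa=1+(\alpha/s)\lambda_{\max}(V^\top(2\mathbf Q)^{-1}V)$. Here $LR^2=\alpha s/36$. The factor $\chi$ is thus bounded when $\alpha s\ge\log(4I/\varepsilon)$, but it grows like $1/(\alpha s)$ as $s\to0$.

## V. Conclusion

For strongly convex criteria with potentials satisfying (3), the GY construction yields an accelerated sampler whose iteration count depends only polylogarithmically on the dimensions. It keeps the fixed matrix and constant parameters that make the GY algorithm convenient. It requires a corrected dual potential and over-relaxation of the dual variables.

The theorem does not cover the Huber function, total variation, or nonconvex potentials. The numerical constants are large and have not been optimized, and the bit complexity of the scalar updates has not been analyzed.

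## Appendix

### A. Proof of Proposition 1

For $0<t\le a$, define $u=u(\ell,t)$, $\Theta_t$, and $\zeta_t$ by (5)–(6) with $t$ in place of $a$. Put $c=\phi''(u)$ and $\vartheta=tc\le1/16$.

*1) Convexity:* If $|z-u|\le R/2$ and $|y|\le R/2$, then (3) gives $|\phi(z+\mathrm iy)-\phi(z)-\mathrm iy\phi'(z)|\le cy^2$. Let $\Theta^\circ\ge1-e^{-8}$ be the mass of $g_t$ on $[-R/2,R/2]$. Then

$$|\Theta_t(z)-\Theta^\circ|\le(1-2\vartheta)^{-1/2}-1\le1.2\,\vartheta.$$

Hence $0.9\le\Theta_t(u)\le1.1$, and $\log(\Theta_t/\Theta^\circ)$ is holomorphic with modulus at most $2\vartheta$ on this disc. Cauchy's estimates give

$$|(\log\Theta_t)'(u)|\le4\vartheta/R,\qquad|(\log\Theta_t)''(u)|\le16\vartheta/R^2,\qquad|\phi'''(u)|\le2c/R.$$

The partial derivatives of $u$ satisfy

$$u_\ell=(1-\vartheta)^{-1}\in[1,16/15],\qquad|u_{\ell\ell}|=t|\phi'''(u)|u_\ell^3\le3\vartheta/R,\qquad u_t=\phi'(u)u_\ell.$$

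The first two terms of (5) have derivative $\phi'(u)$ with respect to $\ell$. Therefore

$$\zeta_t''=c\,u_\ell-(\log\Theta_t)''u_\ell^2-(\log\Theta_t)'u_{\ell\ell}\ge c\,(1-19t/R^2)\ge0.$$

*2) Accuracy:* The substitution $z=u+\mathrm iy$ shows that

$$e^{-\zeta_t(\ell)}=\int_{u-\mathrm iR/2}^{u+\mathrm iR/2}h\,dz,\qquad h=\frac{\exp\{-\phi(z)+(z-\ell)^2/2t\}}{\mathrm i\sqrt{2\pi t}}.$$

The operator $\partial_t+\frac12\partial_\ell^2$ annihilates $h$. Applied to the integral, it leaves the difference between the two endpoint values of

$$hu_t+h_\ell u_\ell+\tfrac12h_zu_\ell^2+\tfrac12hu_{\ell\ell}
=h\Big[\frac{\mathrm iy}{t}\Big(\frac{u_\ell^2}2-u_\ell\Big)-\frac{u_\ell^2}2\big(\phi'(z)-\phi'(u)\big)+\frac{u_{\ell\ell}}2\Big].$$

At $y=\pm R/2$, the bracket has modulus at most $0.3R/t$, and

$$|h|\le\frac{e^{-\zeta_t(\ell)}}{0.9\sqrt{2\pi t}}\,e^{-(1-2\vartheta)R^2/8t}.$$

It follows that

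$$\big|(\partial_t+\tfrac12\partial_\ell^2)e^{-\zeta_t}\big|\le\tfrac12Rt^{-3/2}e^{-R^2/10t}\,e^{-\zeta_t}.$$

Fix $v\in\mathbb R$ and let $q(t)=(e^{-\zeta_t}*g_t)(v)$. The supremum formula following (6) gives $e^{-\zeta_t}\le1.1e^{-\phi}$, which grows at most exponentially. Differentiation adds only polynomial factors in $\ell$. We may thus differentiate $q$ and integrate by parts, obtaining

$$|(\log q)'(t)|\le\tfrac12Rt^{-3/2}e^{-R^2/10t}.$$

Also $q(0^+)=e^{-\phi(v)}$, since $\zeta_t\to\phi$ locally uniformly. The integral of the last bound over $(0,a)$ is $\int_{R/\sqrt a}^\infty e^{-s^2/10}ds\le e^{-R^2/10a}$, because $R/\sqrt a\ge8$. This proves (9). ∎

### B. Normalization and a Quantile Inequality

Appendices B–F concern Proposition 2. After rescaling $\delta$ and $\ell$, we may take $a=1$. Put $K=V^\top(B^1)^{-1}V$ and $E=\mathrm{Id}-K$, so that $0\preceq K\preceq\mathrm{Id}$.

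Under $\pi$, the law of $\delta$ given $\ell$ is $\mathcal N(K\ell+c_0,K)$ for some vector $c_0$. Replacing $\delta$ by $\delta-c_0$ only adds linear terms to $Q$ and the $\zeta_i$, and does not change the chain. We thus take $c_0=0$. Then

$$\pi^\ell\propto\exp\Big(-\sum_i\zeta_i(\ell_i)-\tfrac12\ell^\top E\ell\Big).$$

For $0<t\le1$, let

$$f_t(y)=-\sum_i\log(e^{-\zeta_i}*g_t)(y_i),\qquad D_t(y,u)=f_t(y+u)-f_t(y)-\nabla f_t(y)^\top u.$$

The same symbols denote a single coordinate's contribution. The function $f_t$ is smooth and convex, with $\nabla^2f_t\preceq\mathrm{Id}/t$. Hence $\sqrt{2tD_t(y,\cdot)}$ is 1-Lipschitz, and

$$D_t(y,u)\le2D_t(y,u')+|u-u'|^2/t. \tag{15}$$

Until the end of Appendix F, $\rho$ is a joint law whose density relative to $\pi$ is bounded above and away from zero. Both steps of the algorithm preserve this property. Define

$$\mathcal H(\rho)=\mathrm{KL}(\rho\|\pi),\qquad e_x(\rho)=\mathcal H(\rho)-\mathrm{KL}(\rho^\ell\|\pi^\ell),\qquad e_\ell(\rho)=\mathcal H(\rho)-\mathrm{KL}(\rho^x\|\pi^x),$$

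$$d(\rho)=W^2(\rho^\ell,\pi^\ell),\qquad c(\rho)=\inf\mathbb E\big[|\delta-\delta^*|^2-D_1(\delta^*,\delta-\delta^*)\big].$$

The infimum is over couplings of $\delta\sim\rho^\delta$ and $\delta^*\sim\pi^\delta$. Note that $0\le c(\rho)\le W^2(\rho^\delta,\pi^\delta)$. The quantities $e_x$ and $e_\ell$ are the mean conditional relative entropies of the two blocks.

We use Talagrand's inequality $W^2\le2\,\mathrm{KL}$ for the standard Gaussian law, and the other classical functional inequalities in [20].

*Lemma 1:* Let $f$ be convex on $\mathbb R$, possibly infinite outside an interval. Let $y$ have density $p_\delta\propto e^{-f(y)-(y-\delta)^2/2}$, and let $F(\delta,\eta)$ be its quantile of order $\Phi(\eta)$. Then

$$0\le\partial_\delta F=\frac{\operatorname{Cov}(y,\mathbf 1_{y>F})}{p_\delta(F)}\le\partial_\eta F\le1.$$

*Proof:* The last inequality is Caffarelli's contraction theorem [21] in dimension one. Differentiating $\mathbb P(y\le F)=\Phi(\eta)$ gives the formula for $\partial_\delta F$, as well as $p_\delta(F)\partial_\eta F=g_1(\eta)$.

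Write $y=F(\delta,Z)$ with $Z$ standard normal. Both $F(\delta,Z)$ and $Z-F(\delta,Z)$ are nondecreasing in $Z$. The covariance therefore lies between $0$ and $\operatorname{Cov}(Z,\mathbf 1_{Z>\eta})=g_1(\eta)$. ∎

### C. Analysis of the Dual Step

From now on, $r=\theta-1\in[0,1)$.

*Lemma 2:* If the dual step maps $\rho$ to $\rho^+$, then

$$d(\rho^+)+r\,d(\rho)\le(1+r)\big(c(\rho)+6e_\ell(\rho)\big). \tag{16}$$

Moreover,

$$\big|\sqrt{d(\rho)}-\sqrt{c(\rho)}\big|\le\sqrt{2\mathcal H(\rho)}. \tag{17}$$

*Proof:* Consider one coordinate and two points $(\delta,\eta)$ and $(\delta^*,\eta^*)$. Put $u=\delta-\delta^*$, $h=\eta-\eta^*$, and $\Psi=\delta+\eta-F$.

By Lemma 1, $0\le\partial_\eta\Psi\le\partial_\delta\Psi\le1$. Thus $\Psi(\delta,\eta)$ lies between $\Psi(\delta,\eta^*)$ and $\Psi(\delta+h,\eta^*)$. It equals $\Psi(\delta+\vartheta h,\eta^*)$ for some $\vartheta\in[0,1]$.

Let $k(y)=\Psi(\delta^*+y,\eta^*)-\Psi(\delta^*,\eta^*)$ and $P(y)=\int_0^yk$. The function $k$ is nondecreasing and 1-Lipschitz, and $k(0)=0$. Hence

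$$k^2\le2P,\qquad yk(y)\ge P(y)+k(y)^2/2,$$

and $\sqrt{2P}$ is 1-Lipschitz. With $y=u+\vartheta h$, we obtain

$$\begin{aligned}
\big(F(\delta,\eta)-F(\delta^*,\eta^*)\big)^2&=(u+h-k(y))^2\\
&\le(u+h)^2-\big(\sqrt{2P(y)}-(1-\vartheta)|h|\big)^2+h^2\\
&\le(u+h)^2-P(u)+2h^2.
\end{aligned}\tag{18}$$

The last step uses $\sqrt{2P(u)}\le\big(\sqrt{2P(y)}-(1-\vartheta)|h|\big)+|h|$.

Now take $(x,\ell)\sim\rho$, write $\ell=F(\delta,\eta)$, and take any coupling $(\delta,\delta^*)$. Given $x$, couple $\eta$ optimally with a standard Gaussian vector $\eta^*$, independently of $\delta^*$. Then $\eta^*$ is independent of $(\delta,\delta^*)$, $F(\delta^*,\eta^*)\sim\pi^\ell$, and $\mathbb E|h|^2\le2e_\ell$.

The Gaussian mean of $\Psi(\delta,\cdot)$ is $f_1'(\delta)$. The conditional mean of $P(u)$ is therefore $D_1(\delta^*,u)$.

Update $\eta$ and $\eta^*$ as in (8), with the same noise. This replaces $h$ by $-rh$. Add (18) after the update to $r$ times (18) before it. The terms in $uh$ cancel, and summing over coordinates gives (16).

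Finally, (18) with $h=0$, together with $\partial_\eta F\le1$, gives $\sqrt d\le\sqrt c+\sqrt{2e_\ell}$. Since $K\preceq\mathrm{Id}$, Talagrand's inequality for the law of $\delta$ given $\ell$ yields $\sqrt c\le W(\rho^\delta,\pi^\delta)\le\sqrt d+\sqrt{2e_x}$. This proves (17). ∎

### D. A Comparison of Curvatures

Let $\omega(u)=u-\log(1+u)$ for $u>-1$. This function is convex, and $\min\{2u^2,|u|\}\le6\omega(u)$.

*Lemma 3:* Consider one coordinate. Let $0<t<1$ and $s=1-t$, and let $y$ have density $p_z\propto e^{-f_t(y)-(y-z)^2/2s}$. For every $C^1$ function $\Delta$ with $\Delta'>-1$,

$$\mathbb E D_t(y,\Delta(y))\le\frac2t\,\mathbb ED_1(z,\Delta(y))+\frac{6s}t\,\mathbb E\,\omega(\Delta'(y)). \tag{19}$$

*Proof:* First consider a constant shift $u>0$. We have $f_1'(z)=\mathbb Ef_t'(y)=(z-\mathbb Ey)/s$. Couple $\bar y\sim p_{z+u}$ with $y$ through their quantiles. Lemma 1, rescaled, gives $\bar y\le y+u$. Hence

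$$\mathbb Ef_t'(y+u)\le\mathbb Ef_t'(\bar y)+\frac{\mathbb E(y+u-\bar y)}t=f_1'(z+u)+\frac st\big(f_1'(z+u)-f_1'(z)\big).$$

Subtract $f_1'(z)$ and integrate in $u$. With the symmetric argument for $u<0$, this gives

$$\mathbb ED_t(y,u)\le D_1(z,u)/t\qquad(u\in\mathbb R). \tag{20}$$

Next let $y'$ be an independent copy of $y$, and put $u=\Delta(y)$ and $u'=\Delta(y')$. The mixed derivative of $D_t$ has modulus at most $1/t$. Using either this fact or (15),

$$D_t(y,u)+D_t(y',u')\le2D_t(y,u')+2D_t(y',u)+\frac1t\min\{2|u-u'|^2,\ |u-u'||y-y'|\}.$$

By Jensen's inequality, the minimum is at most $6(y-y')\int_{y'}^y\omega(\Delta')$. The mean of this bound is

$$12\int\omega(\Delta'(v))\operatorname{Cov}(y,\mathbf 1_{y>v})\,dv\le12s\,\mathbb E\,\omega(\Delta'(y)),$$

again by Lemma 1. Take expectations, apply (20), and divide by two. ∎

### E. Analysis of the Gaussian Block

*Lemma 4:* Let $n(\ell)=\mathbb E_\rho[\delta\mid\ell]-K\ell$ and $e=e_x(\rho)$. Then $\mathbb E|n|^2\le2e$, and

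$$c(\rho)\le W^2\big(\operatorname{law}(\ell+n(\ell)),\pi^\ell\big)+6e-\tfrac1{100}\mathrm{KL}(\rho^\delta\|\pi^\delta). \tag{21}$$

*Proof:* We join $\ell+n$ to $\delta$ by a continuous process and compare it with its equilibrium version.

*1) Equilibrium Process:* Write $K=GG^\top$, where $G$ has full column rank. For $0\le t<1$, put

$$M_t=\mathrm{Id}-tE,\quad A_t=EM_t^{-1},\quad K_t=KM_t^{-1}=\mathrm{Id}-(1-t)A_t,\quad C_t=G^\top M_t^{-1}G.$$

These matrices are positive semidefinite. Also $K_t\preceq\mathrm{Id}$ and $G^\top A_tG\preceq C_t\preceq\mathrm{Id}$.

Let $\beta$ be a Brownian motion in $\mathbb R^I$ and $Z_t=\int_0^tG^\top M_s^{-1}d\beta_s$. Diagonalizing $K$ shows that $Z_1$ is standard Gaussian, and that $\bar Z_t=Z_1-Z_t$ has covariance $\Sigma_t\succeq(1-t)\mathrm{Id}$. For an independent $\ell^*\sim\pi^\ell$, set

$$Y_t^*=M_t\Big(\ell^*+\int_0^tM_s^{-1}d\beta_s\Big),\qquad\delta^*=K\ell^*+GZ_1=K_tY_t^*+G\bar Z_t.$$

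Then $\delta^*\sim\pi^\delta$ and $dY_t^*=-A_tY_t^*dt+d\beta_t$. Given $\ell^*$, the law of $Y_t^*$ is $\mathcal N(M_t\ell^*,tM_t)$. Its marginal is therefore

$$\pi_t\propto e^{-U_t},\qquad U_t(y)=f_t(y)+\tfrac12y^\top A_ty.$$

Comparing conditional means and covariances shows that $Y_t^*$ is distributed as a Brownian bridge from $\ell^*$ to $\delta^*$ at time $t$. Given $\delta^*$, its coordinates are thus independent, with the densities $p_{\delta_i^*}$ of Lemma 3.

*2) Perturbed Process:* Under $\rho$, write $\delta=K\ell+G\xi$. Let $\nabla\psi$, which depends on $\ell$, be the Brenier map from the standard Gaussian law to the conditional law of $\xi$. Take $\ell\sim\rho^\ell$ independent of $\beta$, and set

$$v=\nabla\psi(Z_1)-Z_1,\qquad e_1=\tfrac12\mathbb E|v|^2,\qquad e_2=\mathbb E\big[Z_1^\top v-\log\det\nabla^2\psi(Z_1)\big].$$

The Hessian is taken in the sense of Alexandrov. The Jacobian equation [22] identifies $e_1+e_2$ with the conditional relative entropy of $\xi$. Thus $e_1+e_2\le e$.

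Let $Z'$ be an independent standard Gaussian vector in $\mathbb R^I$, and let $\mathcal F_t$ be generated by $\ell$, $Z'$, and $(\beta_s)_{s\le t}$. Following the Bass martingale construction [23], put $m_t=\mathbb E[v\mid\mathcal F_t]$. Then $Gm_0=n$, so $\mathbb E|n|^2\le2e_1$. Moreover,

$$dm_t=(H_t-\mathrm{Id})\,dZ_t,\qquad H_t=\mathrm{Id}+\mathbb E[v\bar Z_t^\top\mid\mathcal F_t]\,\Sigma_t^{-1}.$$

The matrix $H_t$ is the Hessian of a Gaussian smoothing of $\psi$. Hence $H_t\succeq\mathbb E[\nabla^2\psi(Z_1)\mid\mathcal F_t]\succ0$.

Since $\mathbb E[\bar Z_t\mid Z_1,\ell]=\Sigma_tZ_1$, we have

$$\mathbb E\operatorname{tr}(H_t-\mathrm{Id})=\mathbb E[\bar Z_t^\top\Sigma_t^{-1}v]=\mathbb E[Z_1^\top v]. \tag{22}$$

Concavity of $\log\det$ now gives $0\le\mathbb E\operatorname{tr}\omega(H_t-\mathrm{Id})\le e_2$. In particular, $e_1\le e$. The bounds on the density of $\rho$ ensure that $v$ and $H_t$ have all moments, uniformly for $t\le1/2$.

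Fix $\sigma>0$ and define

$$Y_t=M_t\Big(\ell+\sigma Z'+\int_0^tM_s^{-1}d\beta_s\Big)+Gm_t,\qquad\delta_\sigma=K(\ell+\sigma Z')+G(Z_1+v).$$

For $\sigma=0$, the last vector would have law $\rho^\delta$. We have

$$dY_t=-A_t(Y_t-Gm_t)\,dt+\Gamma_t\,d\beta_t,\qquad\Gamma_t=\mathrm{Id}+G(H_t-\mathrm{Id})G^\top M_t^{-1}.$$

The nonzero eigenvalues of $\Gamma_t-\mathrm{Id}$ are those of $C_t^{1/2}(H_t-\mathrm{Id})C_t^{1/2}$. By Ostrowski's theorem on congruences, these are the eigenvalues of $H_t-\mathrm{Id}$ multiplied by factors in $[0,1]$. Therefore

$$\mathbb E\big[\operatorname{tr}(\Gamma_t\Gamma_t^\top-\mathrm{Id})-2\log\det\Gamma_t\big]\le\mathbb E\|\Gamma_t-\mathrm{Id}\|_{\rm F}^2+2e_2. \tag{23}$$

The Itô isometry gives $\int_0^{1/2}\mathbb E\|\Gamma_t-\mathrm{Id}\|_{\rm F}^2\,dt\le2e_1$.

*3) Decrease of the Distance:* Let $\nu_t$ be the law of $Y_t$ and $W_t=W(\nu_t,\pi_t)$. For $0<t\le1/2$, both laws have smooth positive densities on $\mathbb R^I$. The Brenier map $S$ from $\pi_t$ to $\nu_t$ is thus a smooth diffeomorphism [24].

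At a given time $t$, realize the equilibrium variable as $Y^*=T(Y_t)$, where $T=S^{-1}$. Put

$$\Delta=Y_t-Y^*,\qquad\mathcal A_t=\mathbb E[\Delta^\top A_t\Delta],\qquad\Omega_t=\mathbb E\operatorname{tr}\omega(\nabla S(Y^*)-\mathrm{Id}).$$

The curve $\pi_t$ solves the continuity equation with velocity $-A_ty+\frac12\nabla U_t(y)$. By Itô's formula and integration by parts in $Z'$, a velocity for $\nu_t$ is

$$\mathbb E\Big[-A_t(Y_t-Gm_t)+\frac1{2\sigma}\Gamma_t\Gamma_t^\top M_t^{-1}Z'\ \Big|\ Y_t\Big].$$

Both velocities are square integrable, locally uniformly in $t>0$. Hence $W_t^2$ is locally absolutely continuous. Its derivative is obtained by pairing each velocity with twice the corresponding optimal displacement [25, Ch. 8]. After integrating by parts, we get for almost every $t$

$$\frac{d}{dt}W_t^2\le-2\mathcal A_t+2\mathbb E[\Delta^\top A_tGm_t]+\mathbb E\operatorname{tr}\big[(\mathrm{Id}-\nabla T)\Gamma_t\Gamma_t^\top\big]-\mathbb E\operatorname{tr}(\nabla S-\mathrm{Id}).$$

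These integrations by parts follow from cutoffs and monotone convergence, since $\nabla S$ and $\nabla T$ are positive definite. Now use (23), together with

$$2\Delta^\top A_tGm_t\le\Delta^\top A_t\Delta+|m_t|^2,\qquad
\operatorname{tr}(\Gamma_t^\top\nabla T\,\Gamma_t-\mathrm{Id})\ge2\log\det\Gamma_t-\log\det\nabla S.$$

This yields

$$\frac d{dt}W_t^2\le-\mathcal A_t-\Omega_t+\mathbb E\|\Gamma_t-\mathrm{Id}\|_{\rm F}^2+2e_1+2e_2.$$

Since $W_t$ is continuous at $0$,

$$W_t^2+\int_0^t(\mathcal A_s+\Omega_s)\,ds\le W_0^2+3e\qquad(t\le1/2). \tag{24}$$

*4) Continuation of the Coupling:* With $Y^*=T(Y_t)$, set $\delta^*=K_tY^*+G\bar Z_t$. The pair $(Y^*,\delta^*)$ has the law described in Step 1. Furthermore,

$$\Delta_1:=\delta_\sigma-\delta^*=K_t\Delta+(\mathrm{Id}-K_t)Gm_t+G(v-m_t).$$

The last term has zero mean given $\mathcal F_t$. Consequently,

$$\mathbb E|\Delta_1|^2\le W_t^2+2e,\qquad\mathbb E|\Delta_1-\Delta|^2\le2\mathcal A_t+4e. \tag{25}$$

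Let $c_\sigma$ be the cost $c$ for the law of $\delta_\sigma$. Put $\mathcal B_t=\mathbb ED_1(\delta^*,\Delta_1)$ and $\Xi=W_0^2+5e-c_\sigma$. By (24) and (25),

$$\Xi\ge\mathcal B_t+\int_0^t(\mathcal A_s+\Omega_s)\,ds\qquad(0<t\le1/2).$$

We may therefore fix $t\in[1/4,1/2]$ such that $\mathcal A_t+\Omega_t\le4\Xi$ and $\mathcal B_t\le\Xi$.

*5) Recovery of the Entropy:* The Jacobian equation and the identity $\mathbb E[\nabla U_t(Y^*)^\top\Delta]=\mathbb E\operatorname{tr}(\nabla S-\mathrm{Id})$ give

$$\mathrm{KL}(\nu_t\|\pi_t)=\mathbb ED_t(Y^*,\Delta)+\tfrac12\mathcal A_t+\Omega_t.$$

Apply Lemma 3 to coordinate $i$, conditionally on $\delta^*$ and on the other coordinates of $Y^*$. Convexity of $\omega$ gives $\sum_i\omega(\partial_iS_i-1)\le\operatorname{tr}\omega(\nabla S-\mathrm{Id})$. Summing over $i$ and using (15) and (25),

$$\mathbb ED_t(Y^*,\Delta)\le8\,\mathbb ED_1(\delta^*,\Delta)+18\Omega_t\le16\mathcal B_t+16\mathcal A_t+18\Omega_t+32e.$$

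Hence $\mathrm{KL}(\nu_t\|\pi_t)\le92\,\Xi+32e$.

It remains to pass from time $t$ to time $1$. We have

$$\delta_\sigma=K_tY_t+G(\bar Z_t+v-C_tm_t),$$

whereas the equilibrium transition from $Y_t$ produces $K_tY_t+G\bar Z_t$. Given $\mathcal F_t$, the map $\bar Z_t\mapsto\bar Z_t+v-C_tm_t$ has Jacobian $\nabla^2\psi(Z_1)$. By (22), the mean conditional relative entropy of the two transitions is

$$e_2+\tfrac12\mathbb E|v-C_tm_t|^2_{\Sigma_t^{-1}}\le e_2+\mathbb E|v-m_t|^2+\mathbb E|m_t|^2\le2e.$$

The chain rule and convexity of relative entropy give

$$\mathrm{KL}(\operatorname{law}(\delta_\sigma)\|\pi^\delta)\le92\,\Xi+34e\le100(\Xi+e).$$

Finally, let $\sigma\to0$. The costs $c_\sigma$ and $W_0^2$ converge, and relative entropy is lower semicontinuous. This proves (21). ∎

### F. Proof of Proposition 2

Let the primal step map $\rho$ to $\rho'$, and the dual step map $\rho'$ to $\rho''$. Put $e=e_x(\rho)$, $e'=e_\ell(\rho')$, and $\gamma=1-r=2-\theta$.

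In standardized coordinates, each step is a sign change followed by an Ornstein–Uhlenbeck transition. It multiplies the conditional relative entropy of its block by at most $r^2$ [20]. Hence $e_x(\rho')\le r^2e$ and

$$\mathcal H(\rho)-\mathcal H(\rho'')\ge\gamma(1+r)(e+e'). \tag{26}$$

The laws $\rho$ and $\rho'$ have the same $\ell$-marginal, and $\pi(\ell\mid x)$ depends only on $\delta$. The chain rule and convexity give $\mathrm{KL}(\rho^\ell\|\pi^\ell)\le\mathrm{KL}(\rho'^\delta\|\pi^\delta)+e'$. Thus

$$\mathcal H(\rho)\le\mathrm{KL}(\rho'^\delta\|\pi^\delta)+e+e'. \tag{27}$$

The primal step replaces $n$ by $-rn$. For any vector $u$,

$$|u-rn|^2+r|u+n|^2=(1+r)\big(|u|^2+r|n|^2\big).$$

Take $u=\ell-\ell^*$ in an optimal coupling, and apply Lemma 4 to $\rho'$ and to $\rho$. We get

$$c(\rho')+r\,c(\rho)\le(1+r)\big(d(\rho)+8e\big)-\tfrac1{100}\mathrm{KL}(\rho'^\delta\|\pi^\delta). \tag{28}$$

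Define $\mathcal L=d-rc+9\mathcal H/\gamma$. Add (28) to (16) applied to $\rho'$, noting that $d(\rho')=d(\rho)$ and $c(\rho'')=c(\rho')$. With (26) and (27), this gives

$$\mathcal L(\rho'')\le\mathcal L(\rho)-\mathcal H(\rho)/100.$$

By (17) and Young's inequality, $rc\le d+2\mathcal H/\gamma$ and $rd\le c+2\mathcal H/\gamma$. By (10), $d\le2\mathcal H/\lambda$. Therefore

$$0\le\mathcal L\le(1-r^2)d+11\mathcal H/\gamma\le(11/\gamma+4\gamma/\lambda)\mathcal H.$$

Summing over the iterations yields $\sum_{k\ge0}\mathcal H_k\le\tau\mathcal H_0$.

For a general initial law of finite entropy, clip its density to $[1/j,j]$ and renormalize. The resulting laws converge in total variation, and their entropies converge. Lower semicontinuity and Fatou's lemma extend the inequality to the limit.

Since $\mathcal H_k$ is nonincreasing, $\mathcal H_k\le\tau\mathcal H_0/(k+1)$. Every block of $\lfloor3\tau\rfloor$ iterations thus divides the entropy by at least three, which implies (11). ∎

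### G. Proof of Theorem 1

The value of $a$ in (13) satisfies the conditions of Proposition 1. Hence the $\zeta_i$ are convex, and $\pi^x\propto e^{-\widetilde J}$ with

$$|\widetilde J-J|\le Ie^{-R^2/10a}\le\varepsilon/4.$$

The ratio of $\pi^x$ to $p$ lies between $e^{-\varepsilon/2}$ and $e^{\varepsilon/2}$. Their total variation distance is thus at most $\varepsilon/2$.

Write $B=B^a$ and $m=1/(\chi\kappa)\le1$. Since $B\preceq\chi\widehat B$, we have $\nabla^2J\succeq mB$. By the Bakry–Émery criterion, $p$ satisfies a logarithmic Sobolev inequality with constant $m$ for the norm $|\cdot|_B$. By the Holley–Stroock perturbation principle, $\pi^x$ satisfies one with constant $m/2$.

Under $\pi$, the vector $\eta$ is standard Gaussian and independent of $x$. The law of $(x,\eta)$ therefore has constant $m/2$ for the norm $(|x|_B^2+|\eta|^2)^{1/2}$. By Lemma 1, the map $(x,\eta)\mapsto\ell/\sqrt a$ is $\sqrt2$-Lipschitz for this norm. Its image has constant $m/4$, and the Otto–Villani theorem gives (10) with $\lambda=m/4$. All these principles are in [20].

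The value of $\theta$ in (13) is $2-\sqrt\lambda$. Proposition 2 thus applies with $\tau=3000\sqrt{\chi\kappa}$.

It remains to bound $\mathcal H_0$. The laws $\pi(\ell\mid x)$ form an exponential family with natural parameter $\delta/a$ and covariance at most $a\,\mathrm{Id}$. Hence $\mathrm{KL}(\pi(\cdot\mid x_0)\|\pi(\cdot\mid x))\le\frac12|x-x_0|_B^2$. Integration by parts gives $\mathbb E_p[\nabla J(x)^\top(x-x^\star)]=N$, so $\mathbb E_p|x-x^\star|_B^2\le N/m$. By convexity of relative entropy,

$$\mathcal H_0\le\tfrac12\mathbb E_\pi|x-x_0|_B^2\le\mathbb E_p|x-x_0|_B^2\le2\chi\big(\kappa N+|x_0-x^\star|_{\widehat B}^2\big).$$

For a sufficiently large universal $C$, (11) and (14) give $\mathcal H_k\le\varepsilon^2/2$. By Pinsker's inequality, the law of $x^{(k)}$ is within $\varepsilon/2$ of $\pi^x$, and hence within $\varepsilon$ of $p$. ∎

### H. Proof of Corollary 1

Take $a$ as in (13), $B=B^a$, and $b=2\chi\kappa_1\mu$, so that $B\preceq(b/2)\mathrm{Id}$. The Taylor series of $\sqrt{b-y}$ converges geometrically on $[0,b/2]$. Truncating it and subtracting the error bound gives a polynomial $P$ of degree $O(\log(\chi\kappa_1D/\varepsilon))$ such that

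$$0\preceq X:=b\,\mathrm{Id}-B-P(B)^2\preceq\frac{\varepsilon\mu}{2D}\,\mathrm{Id}.$$

Add $\frac12|x-x_0|_X^2$ to $Q$, and call the new posterior $p'$. Since $\mathbb E_p|x-x_0|^2\le2D/\mu$, this multiplies the unnormalized density by a factor at most one whose mean under $p$ is at least $1-\varepsilon/2$. Hence $p'$ is within $\varepsilon/2$ of $p$, and $\mathbb E_{p'}|x-x_0|^2\le4D/\mu$.

Next append to $V$ the $N$ columns of $\sqrt a\,P(B)$, with zero offsets and zero dual potentials. This does not change the $x$-marginal of the augmented model. The GY matrix becomes exactly $b\,\mathrm{Id}$.

Appendix G now applies to $p'$, with $m=\mu/b=1/(2\chi\kappa_1)$, $\theta=2-\sqrt m/2$, and $\mathcal H_0\le8\chi\kappa_1D$. It requires $O(\sqrt{\chi\kappa_1}\log(\chi\kappa_1D/\varepsilon))$ iterations. Each one uses two products by $P(B)$ and one by each of $V$ and $V^\top$. ∎

## References

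[1] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, pp. 367–383, 1992.

[2] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Process.*, vol. 4, pp. 932–946, 1995.

[3] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," *IEEE Trans. Image Process.*, vol. 15, 2006.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[5] F. Chen, S. Chewi, J. Lu, and M. S. Zhang, "Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler," arXiv:2609.06905, 2026.

[6] B. Yuan, W. Guo, and Y. Chen, "Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond," arXiv:2610.16248, 2026.

[7] N. Bou-Rabee, "Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform," arXiv:2610.35781, 2026.

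[8] Y. T. Lee, Z. Song, and S. Vempala, "Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities," preprint, 2018.

[9] F. Ascolani and G. Zanella, "Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression," arXiv:2505.14343, 2025.

[10] H. Lee and K. Zhang, "Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression," preprint, 2024.

[11] M. Vono, D. Paulin, and A. Doucet, "Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting," *J. Mach. Learn. Res.*, vol. 23, 2022.

[12] S. L. Adler, "Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions," *Phys. Rev. D*, vol. 23, 1981.

[13] F. R. Brown and T. J. Woch, "Overrelaxed heat-bath and Metropolis algorithms for accelerating pure gauge Monte Carlo calculations," *Phys. Rev. Lett.*, vol. 58, 1987.

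[14] R. M. Neal, "Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation," arXiv:bayes-an/9506004, 1995.

[15] C. Fox and A. Parker, "Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials," *Bernoulli*, vol. 23, 2017.

[16] "Accelerated Gibbs: A dimension-free ballistic sampler for conditionally-conjugate models," arXiv:2612.45195.

[17] I. I. Hirschman and D. V. Widder, *The Convolution Transform*. Princeton Univ. Press, 1955.

[18] J. Lu, "A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics," arXiv:2605.01933, 2026.

[19] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *Proc. IEEE FOCS*, 2023.

[20] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[21] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.

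[22] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[23] J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann, and S. Källblad, "Martingale Benamou–Brenier: A probabilistic perspective," *Ann. Probab.*, vol. 48, 2020.

[24] D. Cordero-Erausquin and A. Figalli, "Regularity of monotone transport maps between unbounded domains," *Discrete Contin. Dyn. Syst.*, vol. 39, 2019.

[25] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
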